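# Anyshot : the memory cost of a deterministic single-pass Tucker decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Singleshot* algorithm computes a *Tucker* decomposition deterministically, from subtensors that may be arbitrarily small and may be visited in any order. We ask how much memory a method with these properties needs if it reads the data only once. Consider an order-$N$ tensor of side $I$ with bounded integer entries, whose $m$ nonzero entries arrive in arbitrary order, and a target rank $r$. Up to logarithmic factors, and for $3\le r\le \min(I^{1/(N-1)},I/8)$, the answer is $\sqrt{m\,rI}$ bits, the geometric mean of the size of the data and the size of the model. The lower bound holds for binary tensors, for every constant approximation factor, and even if only one loading matrix is requested. The upper bound achieves the factor $1+\varepsilon$. For dense data and fixed rank, the cost is $I^{3/2}$ for matrices and $I^{(N+1)/2}$ in general, whereas nearly linear memory is known to suffice for a loading matrix if the entries are sorted or if randomness is allowed.

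## 1 Introduction

The *Tucker* decomposition summarizes a multidimensional array by a small core and one loading matrix per mode. The array is often far too large for the available memory although these factors fit easily. It must then be processed in pieces.

Traoré, Bérar and Rakotomamonjy [1] proposed a particularly flexible scheme of this kind, *Singleshot*. It writes the gradient of the squared error as a sum over disjoint subtensors. The method is deterministic, the order of the subtensors is irrelevant, and they can be as small as a single entry. Zero entries need not be read, since they contribute nothing to the data-dependent part of the gradient. The price is a large number of passes. A single-pass variant for growing tensors is also given in [1], without an accuracy guarantee.

In this paper, we ask whether this flexibility is compatible with a single pass. Can a deterministic algorithm see each nonzero entry once, in an order it does not choose, and return a good decomposition with memory close to the size of the factors? We show that it cannot, and we determine the memory required. We work with bounded integer entries, which covers binary records and ratings such as those used in [1].

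### 1.1 Related work and main limitations

Single-pass methods with guarantees follow two main trends. The first uses random linear sketches, for matrices [2, 3] and for the *Tucker* format [4, 5]. These accept any order, but rely on randomness. The second is deterministic and is represented by *Frequent Directions* [6, 7]. It finds a $(1+\varepsilon)$-optimal subspace with $\mathcal O(rI/\varepsilon)$ words, but needs whole rows. Arbitrary order is not always an obstacle to determinism: graph Laplacians can be sparsified deterministically in nearly linear memory from an unsorted list of edges (see [8]).

To our knowledge, the lower bounds applicable to our setting are of order $rI/\varepsilon$ bits or words [2, 7], which for constant $\varepsilon$ is the size of the factors. The closest work is that of Kamath, Price and Woodruff [9], who prove a deterministic bound $\Omega(\sqrt I)$ for matrices with one nonzero entry per row. Stronger bounds obtained by reduction to linear sketches [10, 11] use streams that update a coordinate many times and with both signs. Deterministic lower bounds without deletions are known for other problems, such as graph coloring [12] and finding a missing item [13].

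We use several existing ideas. Our algorithm relies on deterministic merging and halving [14, 15], and it combines a coarse summary with exact sparse recovery as is done for heavy hitters in [9]. Our lower bound starts from a direct-sum argument [16]. Its exchange step is inspired by Burke's output theorem for queues [17], and its repair step is a constrained form of Marton's coupling [18].

### 1.2 Main contributions

- We prove that every deterministic single-pass algorithm with a constant approximation factor needs $\Omega(\sqrt{m\,rI})$ bits. In particular, *Frequent Directions* has no counterpart for unsorted entries, even for rank-two approximation of binary matrices.
- We give a deterministic algorithm, *Anyshot*, which attains the factor $1+\varepsilon$ and matches this bound up to $\mathcal O(\log^3 I)$ when $r^{N-1}\le I$.
- Both results also hold under non-negativity constraints on the factors.

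## 2 Notations & Definitions

All tensors have order $N\ge2$ and size $I\times\dots\times I$, with $I\ge 2$. We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Frobenius norm, $\times_n$ for the mode-$n$ product, and $\mathrm{nnz}$ for the number of nonzero entries. A *fiber* is the vector obtained by fixing the first $N-1$ indices.

Entropy, mutual information, Kullback–Leibler divergence and total variation distance are denoted by $H$, $\mathrm{MI}$, $\mathrm{KL}$ and $\mathrm{TV}$. Logarithms are natural. We use the chain rules, the data processing inequality and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

An ordered pair of distinct elements of a totally ordered set is identified with the unordered pair together with a sign, called its *orientation*.

## 3 Order-free tensor decomposition: *Anyshot*

### 3.1 *Tucker* decomposition and problem statement

For $r\le I$, let $\mathbb T_r$ be the set of tensors
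$$\mathcal G\times_1\mathbf A^{(1)}\cdots\times_N\mathbf A^{(N)},\qquad \mathcal G\in\mathbb R^{r\times\dots\times r},\quad \mathbf A^{(n)}\in\mathbb R^{I\times r}.$$
Everything below also holds if the core and the loading matrices are required to be non-negative. In both cases $\mathbb T_r$ is a closed cone. We set
$$d=r^N+NrI,\qquad \mathrm{OPT}=\min_{\mathcal Y\in\mathbb T_r}\|\mathcal X-\mathcal Y\|^2 .$$

The tensor $\mathcal X$ has integer entries in $[-\Lambda,\Lambda]$, and $\mathrm{nnz}(\mathcal X)\le m\le I^N$. A *stream* lists the items $(i,\mathcal X_i)$ with $\mathcal X_i\neq0$, each exactly once and in any order. Any sequence of disjoint subtensors covering the nonzero entries can be read as such a stream.

A deterministic single-pass algorithm with $S$ bits has at most $2^S$ states, an initial state, a map from (state, item) to the next state, and an output map. These maps are arbitrary. The algorithm is *$\rho$-accurate* if it meets one of the following two requirements on all streams.

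1. It returns a tensor $\widehat{\mathcal X}$, of any rank, with $\|\mathcal X-\widehat{\mathcal X}\|^2\le\rho\,\mathrm{OPT}$.
2. It returns an orthogonal projector $\mathbf\Pi$ of rank at most $r$ with $\|\mathcal X-\mathcal X\times_N\mathbf\Pi\|^2\le\rho\,\mathrm{OPT}$.

A $\rho$-approximate decomposition meets both, with $\mathbf\Pi$ the projector on the columns of $\mathbf A^{(N)}$.

### 3.2 *Anyshot*

The algorithm keeps a weighted subset of the items, which is enough when $\mathrm{OPT}$ is large. It also keeps a few power sums, which determine $\mathcal X$ exactly when $\mathrm{OPT}$ is small. In its description and analysis, constants may depend on $N$, $\Lambda$ and $\varepsilon\in(0,1)$.

**Candidates.** Let $\mathbb F\subset\mathbb T_r$ be a finite set within distance $1$ of every element of $\mathbb T_r$ of norm at most $\Lambda\sqrt m$. We can take $\log|\mathbb F|=\mathcal O(d\log I)$. Indeed, write these tensors with orthonormal loading matrices and round the $d$ parameters to a grid of mesh $I^{-\mathcal O(1)}$. This covers them by balls of radius $1/2$, and we keep one point of $\mathbb T_r$ in each ball that meets it.

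**Test functions.** Put $\gamma=\varepsilon/40$ and $\lambda=\Lambda(1+1/\gamma)$. Let $\overline{\mathcal Y}$ be $\mathcal Y$ clipped entrywise to $[-\lambda,\lambda]$, and let $R(\mathcal Y)$ be $\mathcal Y$ rounded entrywise to a nearest integer in $[-\Lambda,\Lambda]$. The family $\Phi$ consists of the functions
$$(i,x)\mapsto x\,(\overline{\mathcal Y}_i-\overline{\mathcal Y'}_i)\qquad\text{and}\qquad (i,x)\mapsto\mathbf 1[x\ne R(\mathcal Y)_i],\qquad \mathcal Y,\mathcal Y'\in\mathbb F .$$
They are bounded in absolute value by $U=2\Lambda\lambda$. We set
$$\Gamma=\log(8|\Phi|),\quad h=\lceil\log_2m\rceil+1,\quad b=\lceil\sqrt{md}\,\log I\rceil,\quad \theta=1+2Uh^2\Gamma m/b .$$

**Halving.** From a buffer of $2b$ items, we keep the first $b$-subset, in a fixed enumeration, such that
$$\Big|2\sum_{\text{kept}}\phi-\sum_{\text{buffer}}\phi\Big|\le2\Big(\Gamma\sum_{\text{buffer}}\phi^2\Big)^{1/2}\tag{1}$$
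whenever $\phi$ is a member of $\Phi$ or the square of one.

**Power sums.** Fix a prime $P>\max(I^N,2\Lambda)$ with $P=\mathcal O(I^N)$, and number the indices by distinct residues $\iota(i)$ modulo $P$. Let $\Delta_0=\lceil C_0\theta\rceil$, where the constant $C_0$ is fixed in the proof of Theorem 1.

---
**Algorithm 1** *Anyshot*

**Input**: a stream of $\mathcal X$. **Output**: an element of $\mathbb T_r$.

For each item $(i,x)$:

1. Update $\mathrm{nnz}(\mathcal X)$ and the sums $\sum_i\mathcal X_i\,\iota(i)^l \bmod P$ for $0\le l<2\Delta_0$.
2. Put the item in buffer $0$. Whenever buffer $l$ holds $2b$ items, move the half given by (1) to buffer $l+1$ and discard the rest.

At the end, let $\widetilde\Sigma(\phi)$ be the sum of $\phi$ over the stored items, with weight $2^l$ in buffer $l$.

3. Find $\widehat{\mathcal Y}\in\mathbb F$ minimizing $\|\mathcal Y\|^2-2\widetilde\Sigma(x\overline{\mathcal Y}_i)$, and set $\mathcal R=R(\widehat{\mathcal Y})$.
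4. Compute $\widetilde\Delta=4\widetilde\Sigma(\mathbf 1[x\neq\mathcal R_i])+8\theta+|\mathrm{nnz}(\mathcal R)-\mathrm{nnz}(\mathcal X)|$.
5. If $\widetilde\Delta>\Delta_0$, return $\widehat{\mathcal Y}$. Otherwise, recover $\mathcal X$ from $\mathcal R$ and the power sums, and return a best approximation of it in $\mathbb T_r$.
---

### 3.3 Discussions

*Anyshot* uses exhaustive search. Its purpose is to settle the memory cost, and we make no claim about its running time.

This cost comes from combining determinism with arbitrary order. If the items are sorted by fiber, *Frequent Directions* applied to the mode-$N$ matricization meets requirement 2 with $\rho=1+\varepsilon$ and $\mathcal O(rI/\varepsilon)$ words [7]. If randomness is allowed, $\mathcal O(rI/\varepsilon)+\mathrm{poly}(r/\varepsilon)$ words suffice in any order [3].

## 4 Theoretical result

The proofs are given in the supplementary material.

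### 4.1 Guarantee for *Anyshot*

**Theorem 1.** *Anyshot uses $\mathcal O(\sqrt{md}\,\log^3I)$ bits. On every stream, it returns $\widehat{\mathcal X}\in\mathbb T_r$ with $\|\mathcal X-\widehat{\mathcal X}\|^2\le(1+\varepsilon)\,\mathrm{OPT}$.*

### 4.2 Lower bound for all deterministic algorithms

**Theorem 2.** *For every $N\ge2$ and $\rho\ge1$, there are constants $c_1,c_2>0$ with the following property. Let $\min(3,N)\le r\le I/8$ and $c_2\,rI\le m\le I^N$. Every deterministic single-pass algorithm that is $\rho$-accurate on binary tensors with at most $m$ ones uses at least $c_1\sqrt{m\,rI}$ bits.*

If $r^{N-1}\le I$, then $d=\mathcal O(rI)$ and the two theorems match up to $\mathcal O(\log^3I)$. For fixed rank and $m=I^N$, the cost is $I^{(N+1)/2}$ up to this factor. For third-order tensors, this is the size of a whole slice, however small the pieces in which the data arrive.

The hard tensors equal $1$ on a large region, except in one block that carries a low-rank pattern. We first run the algorithm on a random reference stream that treats all blocks alike, so that it retains little information about one of them. We then rewrite the stream round by round, from last to first. Each rewritten round plants part of the pattern in that block and leads to the same state as before.

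The difficulty is that keeping the same state may require changing about $S$ other items in every round. Together, these changes would be much larger than the pattern. We therefore exchange items with a small pool, so that an item removed from one round is delivered in another. Planting biases the pool, and the main step is to restore its exact uniformity with few substitutions, without ever delivering an entry twice.

## 5 Conclusion

A deterministic single-pass *Tucker* decomposition of unsorted bounded integer data needs, and can be obtained with, memory equal to the geometric mean of the data size and the model size, up to logarithmic factors. Our lower bound uses the usual sparse format, in which zeros are not listed. We do not know the cost when every zero must also be delivered. Extending Theorem 1 to entries of polynomial magnitude also remains open.

---

# Supplementary material

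## A Properties on summaries and random pairs

### A.1 Accuracy of the summary

The first property compares the stored sum $\widetilde\Sigma(\phi)$ with the sum $\Sigma(\phi)$ over the whole stream.

**Property 1** (Halving error). *A subset satisfying (1) always exists, and for every $\phi\in\Phi$,*
$$|\widetilde\Sigma(\phi)-\Sigma(\phi)|\le\sqrt{\theta\,\Sigma(\phi^2)}+\theta .$$

*Proof.* Pair the items of the buffer and keep one of each pair at random. By Hoeffding's inequality, (1) fails for a given function with probability at most $2e^{-\Gamma}$. There are at most $2|\Phi|$ functions, so some choice succeeds.

Let $\Sigma_l$ be the weighted sum over the items that ever entered buffer $l$ and those finally left in lower buffers. Then $\Sigma_0=\Sigma$ and $\Sigma_h=\widetilde\Sigma$. Buffer $l$ is halved at most $m/(2^{l+1}b)$ times. With $\theta_0=2\Gamma m/b$, inequality (1) and Cauchy–Schwarz give
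$$|\Sigma_{l+1}(\phi)-\Sigma_l(\phi)|\le\sqrt{\theta_0\,\Sigma_l(\phi^2)} .\tag{2}$$
The same inequality holds with $\phi^2$ in place of $\phi$. Since $\phi^4\le U^2\phi^2$, it yields
$$\sqrt{\Sigma_{l+1}(\phi^2)}\le\sqrt{\Sigma_l(\phi^2)}+U\sqrt{\theta_0}.$$
Summing (2) over $l<h$ now bounds the error by $h\sqrt{\theta_0\Sigma(\phi^2)}+h^2U\theta_0$. $\square$

### A.2 Repairing a distribution with one spare symbol

The next property changes the law of a symbol when only one random replacement is available.

**Property 2** (Repair of one symbol). *Let $\mu,\nu$ be laws on a finite set $\Omega$ with $|\Omega|\ge2$ and $\nu\le1/(|\Omega|-1)$. Draw $W\sim\mu$, and then $Z$ uniformly in $\Omega\setminus\{W\}$. There is a randomized choice $W^*\in\{W,Z\}$ with law $\nu$ and $\Pr(W^*=Z)\le2\,\mathrm{TV}(\mu,\nu)$.*

*Proof.* Let $o=\min(\mu,\nu)$ and $\pi(y,x)=\mu(y)\nu(x)-o(y)o(x)$. For $x\ne y$,
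$$0\le\pi(y,x)\le\frac{\mu(y)}{|\Omega|-1}=\Pr(W=y,Z=x).$$
We can therefore switch from $y$ to $x$ with total probability $\pi(y,x)$. The net mass received by $x$ is $\sum_y(\pi(y,x)-\pi(x,y))=\nu(x)-\mu(x)$. The probability of a switch is at most $\sum_{x,y}\pi(y,x)=1-(1-\mathrm{TV}(\mu,\nu))^2$. $\square$

Applying this rule coordinate by coordinate makes a whole vector exactly uniform.

**Property 3** (Repair of a pool). *Let $T_1,\dots,T_w$ be sets of size $s\ge3$. Let $Q=(C_i,W_i)_{i\le w}$ be random ordered pairs of distinct elements of the $T_i$, whose unordered pairs are independent and uniform. Let $\kappa$ be the divergence of the law of $Q$ from the uniform law. Given $Q$, let the $Z_i$ be independent and uniform in $T_i\setminus\{C_i,W_i\}$. Then one can choose $W_i^*\in\{W_i,Z_i\}$ so that $W^*$ is uniform on $\prod_iT_i$ and*
$$\mathbb E\,\#\{i:W_i^*=Z_i\}\le\sqrt{2w\kappa}+\frac{2w}{s-1}.$$

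*Proof.* The hypothesis on the unordered pairs makes $Z$ uniform on $\prod_iT_i$. It thus suffices to give $(C,W^*)$ the law of $(C,Z)$.

Put $\Omega_i=T_i\setminus\{C_i\}$. Let $\mu_i$ be the law of $W_i$ given $(C,W_{<i})$. Let $\nu_i(\cdot\mid z_{<i})$ be the law of $Z_i$ given $C$ and $Z_{<i}=z_{<i}$. The latter is a mixture of uniform laws on $(s-2)$-subsets of $\Omega_i$. Hence it is at most $1/(s-2)$, and it is within total variation $1/(s-1)$ of the uniform law on $\Omega_i$.

For $i=1,\dots,w$, apply Property 2 to $\mu_i$ and $\nu_i(\cdot\mid W^*_{<i})$. This is legitimate because, given $C$, $W_{<i}$, $Z_{<i}$ and the earlier choices, $W_i$ has law $\mu_i$ and $Z_i$ is uniform in $\Omega_i\setminus\{W_i\}$. By induction, $(C,W^*)$ has the law of $(C,Z)$.

The chain rule gives $\sum_i\mathbb E\,\mathrm{KL}(\mu_i\,\|\,\mathrm{Unif}(\Omega_i))\le\kappa$. The bound on the number of switches follows from the triangle inequality, Pinsker's inequality and Cauchy–Schwarz. $\square$

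### A.3 Correcting orientations

The next property modifies a few orientations so that they become exactly uniform given one variable and nearly symmetric given another.

**Property 4** (Two-sided correction). *For every $\alpha>0$ there is $K=K(\alpha)$ such that the following holds. Let $e_1,\dots,e_p$ be independent uniform ordered pairs of distinct elements, each from a set of size $s$, with orientations $\sigma\in\{\pm1\}^p$. Let $Q$ and $V$ be finite random variables, with $Q$ independent of $e$. There are random orientations $\psi$ of the same unordered pairs, giving ordered pairs $e_j^*$, such that:*

*(a) $\psi$ is uniform and independent of $V$;*

*(b) $\mathbb E\,\#\{j:\psi_j\ne\sigma_j\}\le\alpha p+\sqrt{2p\,\mathrm{MI}(\sigma;V)}$;*

*(c) with $\mathcal H_j=(Q,e^*_{<j})$, for all $j$ and all $x\neq y$,*
$$\big|\Pr(e^*_j=(x,y)\mid\mathcal H_j)-\Pr(e_j^*=(y,x)\mid\mathcal H_j)\big|\le\frac{K}{s(s-1)} .$$

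*Proof.* We define the $\psi_j$ in order, using independent auxiliary randomness $\xi$. Set $F_j=1$ if the realized value of $e_j$ has probability greater than $K/(s(s-1))$ given $\mathcal H_j$, and $F_j=0$ otherwise. Let
$$a_\pm=\Pr(\sigma_j=\pm1,\ F_j=0\mid V,\psi_{<j}).$$
If $F_j=0$, *keep* the index $j$ with probability $\min(a_+,a_-)/a_{\sigma_j}$. If $F_j=1$, do not keep it. Put $\psi_j=\sigma_j$ if $j$ is kept, and let $\psi_j$ be a fresh uniform sign otherwise.

Given $(V,\psi_{<j})$, both signs are kept with the same probability, which proves (a). An index that is not kept contributes equally to the two probabilities in (c). A kept index contributes between $0$ and $K/(s(s-1))$ to each. This proves (c).

For (b), we first bound the number of $j$ with $F_j=1$. Since $\mathcal H_j$ is a function of $(Q,e_{<j},\psi)$,
$$\sum_j\mathrm{MI}(e_j;\mathcal H_j)\le\sum_j\mathrm{MI}(e_j;\psi\mid Q,e_{<j})\le H(\psi)= p\log2 .$$
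Given $\mathcal H_j$, suppose that the values with $F_j=1$ have total probability $x$. Their uniform measure is at most $x/K$. By data processing, the conditional law of $e_j$ has divergence from the uniform law at least
$$x\log K+(1-x)\log(1-x)\ge x(\log K-1).$$
Hence $\sum_j\Pr(F_j=1)\le\varphi p$, where $\varphi=\log2/(\log K-1)$. For $K$ large we have $0<\varphi\le1/2$, and so $H(F)\le p\,h_2(\varphi)$, where $h_2$ is the binary entropy.

Next, $\psi_{<j}$ is a function of $(V,F,\xi,\sigma_{<j})$, and the $\sigma_j$ are independent. Therefore
$$\sum_j\mathrm{MI}(\sigma_j;V,\psi_{<j})\le\mathrm{MI}(\sigma;V,F,\xi)\le\mathrm{MI}(\sigma;V)+p\,h_2(\varphi).$$
Given $(V,\psi_{<j})$, the index $j$ is not kept with probability
$$1-2\min(a_+,a_-)\le2\Pr(F_j=1\mid V,\psi_{<j})+\big|\mathbb E[\sigma_j\mid V,\psi_{<j}]\big| .$$
By Pinsker's inequality and Cauchy–Schwarz, the expected number of such indices is at most
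$$\big(2\varphi+\sqrt{2h_2(\varphi)}\big)p+\sqrt{2p\,\mathrm{MI}(\sigma;V)}.$$
Taking $K$ large enough proves (b). $\square$

## B Theoretical analysis

### B.1 Proof of Theorem 1

We have $\Gamma=\mathcal O(d\log I)$ and $h=\mathcal O(\log I)$, so $bh$ and $\theta$ are both $\mathcal O(\sqrt{md}\log^2I)$. Each stored item or power sum takes $\mathcal O(\log I)$ bits. This gives the memory bound.

**Accuracy of $\widehat{\mathcal Y}$.** Let
$$f(\mathcal Y)=\|\mathcal X-\mathcal Y\|^2,\qquad \bar f(\mathcal Y)=\|\mathcal X\|^2-2\langle\mathcal X,\overline{\mathcal Y}\rangle+\|\mathcal Y\|^2.$$
At a clipped entry, $|\mathcal Y_i-\mathcal X_i|$ is at least $\Lambda/\gamma$ and at least $|\mathcal Y_i-\overline{\mathcal Y}_i|$. Hence $|\bar f-f|\le2\gamma f$.

A best approximation in a cone has norm at most $\|\mathcal X\|$. So some $\mathcal Y_0\in\mathbb F$ satisfies
$$f(\mathcal Y_0)\le(\sqrt{\mathrm{OPT}}+1)^2\le(1+\gamma)\mathrm{OPT}+2/\gamma.$$
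Let $\phi\in\Phi$ be the function of the first kind associated with $(\widehat{\mathcal Y},\mathcal Y_0)$. Clipping is a contraction, so $\Sigma(\phi^2)\le2\Lambda^2(f(\widehat{\mathcal Y})+f(\mathcal Y_0))$. The definition of $\widehat{\mathcal Y}$ and Property 1 give
$$\bar f(\widehat{\mathcal Y})-\bar f(\mathcal Y_0)\le2|\widetilde\Sigma(\phi)-\Sigma(\phi)|\le\gamma\big(f(\widehat{\mathcal Y})+f(\mathcal Y_0)\big)+\mathcal O(\theta).$$
Thus $(1-3\gamma)f(\widehat{\mathcal Y})\le(1+3\gamma)f(\mathcal Y_0)+\mathcal O(\theta)$, and so $f(\widehat{\mathcal Y})\le(1+\varepsilon/2)\mathrm{OPT}+\mathcal O(\theta)$. Consequently, there is a constant $C_1$ such that
$$f(\widehat{\mathcal Y})\le(1+\varepsilon)\mathrm{OPT}\quad\text{or}\quad f(\widehat{\mathcal Y})\le C_1\theta.\tag{3}$$

**The test.** Let $\Delta$ be the number of entries where $\mathcal X$ and $\mathcal R$ differ. Then $\Delta\le4f(\widehat{\mathcal Y})$. Let $\Delta_1$ count those among them with $\mathcal X_i\neq0$, and let $\zeta=\mathrm{nnz}(\mathcal R)-\mathrm{nnz}(\mathcal X)$. We have $|\zeta|\le\Delta\le2\Delta_1+|\zeta|$. By Property 1, $\widetilde\Sigma(\mathbf 1[x\ne\mathcal R_i])$ is within $\Delta_1/2+2\theta$ of $\Delta_1$. It follows that
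$$\Delta\le\widetilde\Delta\le7\Delta+16\theta .$$

Take $C_0=28C_1+16$. If $\widetilde\Delta>\Delta_0$, the second alternative in (3) is impossible, so $\widehat{\mathcal Y}$ is accurate. Otherwise, $\mathcal X$ differs from $\mathcal R$ in at most $\Delta_0$ entries. Two tensors with this property differ from each other in at most $2\Delta_0$ entries. If they have the same power sums, they agree modulo $P$, because Vandermonde matrices are invertible. Since $P>2\Lambda$, the tensor $\mathcal X$ is determined. $\square$

### B.2 Definitions for the lower bound

Fix a deterministic algorithm with $S$ bits. Choose $\delta\le1/(10^4\rho)$ with $1/\delta$ an integer. Let $K=K(\delta^2)$ be given by Property 4, and choose $0<\eta\le2^{1-N}$ with $K\sqrt\eta+\eta\le\delta^2$. These constants depend only on $N$ and $\rho$.

**Blocks and cells.** Put
$$k=\max\big(1,\lfloor\tfrac{r-1}2\rfloor\big),\quad p=kI,\quad \ell=\big\lfloor(m/p)^{\frac1{2N-2}}\big\rfloor,\quad t=\ell^{N-1},\quad n=\ell\big\lfloor\ell k^{\frac1{N-1}}\big\rfloor .$$
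Then $k\ge r/4$, $t\ge2^{1-N}\sqrt{m/p}$ and $n^{N-1}I\le m$. In particular $n\le I$. All our streams lie in the region $[n]^{N-1}\times[I]$, so they have at most $m$ items.

Cut $[n]$ into intervals of length $\ell$. This cuts $[n]^{N-1}$ into at least $2^{1-N}tk$ *boxes* of size $t$. A *cell* is a set $\text{box}\times\{j\}$ with $j\in[I]$. Select $B=\lfloor\eta t\rfloor$ disjoint groups of $k$ boxes. The $p$ cells over one group form a *block*, which has $q=pt$ entries. Only the cells of these blocks are considered below. If $c_2$ is large enough, then $B\ge2$ and
$$Bp\ge\eta\,2^{-N-1}\sqrt{m\,rI}.\tag{4}$$

**Symbols.** The *alphabet* of a cell consists of its $t$ indices, called *real* symbols, padded with distinct *blank* symbols to size $2t/\delta$. Delivering a real symbol $i$ means feeding the item $(i,1)$ to the algorithm. Delivering a blank does nothing. A *round* delivers one symbol per cell, in a fixed order of the cells.

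**Reference stream.** Order each alphabet uniformly at random, independently, and let $g=t/\delta-t$. For $1\le\tau\le g$, let $Y^\tau_c$ and $Z^\tau_c$ be the symbols of cell $c$ in positions $2\tau-1$ and $2\tau$. The reference stream consists of the rounds $Y^1,\dots,Y^g$. We denote by:

- $z_\tau$ the state after $\tau$ rounds;
- $\mathcal F_\tau$ the list of the first $2\tau$ symbols of every cell;
- $T_c^\tau$ the set of the remaining symbols of cell $c$.

**Choice of a block.** Let $\sigma_\beta^\tau$ be the orientations of the pairs $(Y_c^\tau,Z_c^\tau)$ in block $\beta$, and put
$$D_{\beta,\tau}=\mathrm{MI}\big(\sigma^\tau_\beta\,;\,(\{Y^\tau_c,Z_c^\tau\})_c,\ z_\tau\ \big|\ \mathcal F_{\tau-1}\big).$$
Given $\mathcal F_{\tau-1}$ and the unordered pairs, all orientations are independent and uniform. Hence $\sum_\beta D_{\beta,\tau}\le H(z_\tau)\le S$. We fix a block $\beta$ with
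$$\sum_{\tau=1}^g D_{\beta,\tau}\le gS/B.\tag{5}$$
Its $p$ cells are called *inner*. The other $w=(B-1)p$ cells are called *outer*.

**Pattern.** Independently of the reference stream, draw independent uniform signs $u^{(1)},\dots,u^{(N-1)}\in\{\pm1\}^n$, and a uniform sign $v_c$ for each inner cell. For an index $i$, put $u(i)=\prod_{l<N}u^{(l)}_{i_l}$. Distinct indices of one cell satisfy $\mathbb E[u(i)u(i')]=0$. Define the tensor $\mathcal L(u,v)$ by
$$\mathcal L_i=\begin{cases}(1+u(i)v_c)/2&\text{if $i$ lies in the inner cell $c$,}\\ 1&\text{elsewhere in }[n]^{N-1}\times[I],\\ 0&\text{otherwise.}\end{cases}$$

This tensor belongs to $\mathbb T_r$, with non-negative factors. To see this, view $v$ as $k$ vectors $\mathbf v_1,\dots,\mathbf v_k\in\{\pm1\}^I$, one per box of $\beta$. Every fiber is a non-negative combination of the $2k$ vectors $(\mathbf 1\pm\mathbf v_j)/2$. In each mode $l<N$, split the at most $k$ intervals used by $\beta$ according to the sign of $u^{(l)}$, and let the rest of $[n]$ form one more class. A fiber in the region depends only on the classes of its indices, and there are at most $2k+1$ classes per mode. This suffices for $r\ge3$. For $N=r=2$, the description of the fibers already gives a non-negative factorization of rank two.

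### B.3 Rewriting the stream

We rewrite the rounds in the order $\tau=g,\dots,1$. Before round $\tau$ is rewritten, we hold a *pool* $W^\tau$ containing one symbol per outer cell, and we maintain the following invariant:
$$\text{given }(\mathcal F_\tau,u,v),\text{ the pool }W^\tau\text{ is uniform on }\prod_{c\text{ outer}}T_c^\tau.\tag{6}$$
Initially, $W^g_c$ is the symbol in position $2g+1$, so (6) holds for $\tau=g$.

To rewrite round $\tau$, condition on $\mathcal F_{\tau-1}$ and drop the superscript $\tau$ from $Y,Z,W$. The sets $T_c^{\tau-1}$ have a common size $s\ge2t+2$. By (6), the outer triples $(Y_c,W_c,Z_c)$ and the inner pairs $(Y_c,Z_c)$ are independent uniform tuples of distinct symbols from these sets. They are jointly independent of $(u,v)$. Put
$$Q=(Y_c,W_c)_{c\text{ outer}},\qquad e=(Y_c,Z_c)_{c\text{ inner}},$$
and let $V$ consist of all the unordered pairs of $Q$ and $e$, together with $z_\tau$.

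Apply Property 4 to $(e,Q,V)$ with $\alpha=\delta^2$, and let $\mathbb P_0$ be the resulting law of $(Q,e,V,\psi)$. It depends on $\mathcal F_{\tau-1}$ but not on $(u,v)$. We perform three steps with fresh randomness.

1. **Target.** Define orientations $\chi$ of the inner pairs. If the pair of cell $c$ consists of a real symbol $i$ and a blank, put $i$ first exactly when $u(i)v_c=1$. Orient every other pair by a fair coin.
2. **Exchange.** Draw $(Q',e')$ from the law of $(Q,e)$ under $\mathbb P_0$, conditioned on the observed $V$ and on $\psi=\chi$. Write $Q'=(C_c,W'_c)_c$. The new round delivers the first member of every pair of $Q'$ and $e'$. An inner cell where the orientation of $e'$ differs from $\chi$ is a *miss*.
3. **Repair.** Conditionally on $(u,v)$, apply Property 3 to $Q'$ with the outer symbols $Z_c$, and let $W^{\tau-1}=W^*$. An outer cell where $W_c^*=Z_c$ is a *substitution*.

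The next property shows that a rewritten round has the same effect on the algorithm as the original round, and that it costs few substitutions.

**Property 5** (One round). *Suppose that (6) holds at $\tau$. Then the three steps are well defined, the new round leads from $z_{\tau-1}$ to $z_\tau$, and (6) holds at $\tau-1$. Moreover,*
$$\mathbb E\,\#\text{misses}\le\delta^2p+\sqrt{2pD_{\beta,\tau}},\qquad \mathbb E\,\#\text{substitutions}\le\delta^2p .$$

*Proof.* We keep the conditioning on $\mathcal F_{\tau-1}$.

*1. The exchange.* By Property 4(a), the conditioning event in step 2 has positive probability. Every $(Q',e')$ compatible with $V$ has the same unordered pairs as $(Q,e)$, and its first members lead from $z_{\tau-1}$ to $z_\tau$.

Since $v$ is uniform and independent of $(V,u)$, so is $\chi$. By Property 4(a) again,
$$(Q',e',V,\chi)\text{ has law }\mathbb P_0\text{ and is independent of }u.\tag{7}$$
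Replacing $Z_c$ by $W_c$ in the outer cells does not change the joint law of the pairs and $z_\tau$. So the average of $\mathrm{MI}(\sigma;V)$ over $\mathcal F_{\tau-1}$ is $D_{\beta,\tau}$. Property 4(b) and Jensen's inequality give the bound on the misses.

*2. The repair.* Given $(u,v)$, the unordered pairs of $Q'$ are independent and uniform, since they are those of $Q$. Given $(Q,e,u,v)$ and the randomness of steps 1 and 2, the outer $Z_c$ are independent and uniform outside these pairs. The same therefore holds given $(Q',u,v)$. Property 3 applies and yields (6) at $\tau-1$.

*3. The bias of the pool.* Let $\kappa(u,v)$ be the divergence from uniform of the law of $Q'$ given $(u,v)$. By (7), $Q'$ is uniform given $u$, so
$$\mathbb E\,\kappa=\mathrm{MI}(v;Q'\mid u).$$

Number the inner cells $1,\dots,p$. Let $e_j^*$ be the $j$-th pair oriented by $\chi$, and put $\mathcal H_j=(Q',e^*_{<j})$. Given $(Q',e',V,\chi,u)$, the signs $v_j$ are independent, and:

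- $v_j=u(i)$ if $e_j^*=(i,\text{blank})$ with $i$ real;
- $v_j=-u(i)$ if $e_j^*=(\text{blank},i)$ with $i$ real;
- $v_j$ is uniform otherwise.

In particular, the conditional law of $v_{<j}$ depends only on $(e^*_{<j},u)$. So $v_j$ and $v_{<j}$ are independent given $(\mathcal H_j,u)$, and
$$H(v\mid Q',u)\ge\sum_jH(v_j\mid\mathcal H_j,u,v_{<j})=\sum_jH(v_j\mid\mathcal H_j,u).$$

By (7), we have $\mathbb E[v_j\mid\mathcal H_j,u]=\sum_iu(i)\,\omega_i$. Here $i$ ranges over the real symbols of $T_j^{\tau-1}$, and
$$\omega_i=\sum_{y\text{ blank}}\big[\Pr(e_j^*=(i,y)\mid\mathcal H_j)-\Pr(e^*_j=(y,i)\mid\mathcal H_j)\big].$$
The coefficients $\omega_i$ are independent of $u$ by (7), and $|\omega_i|\le K/s$ by Property 4(c). Since the $u(i)$ are orthonormal,
$$\mathbb E\big(\mathbb E[v_j\mid\mathcal H_j,u]\big)^2=\mathbb E\sum_i\omega_i^2\le K^2/s .$$
A sign with mean $x$ has entropy at least $\log2-x^2$. Summing over $j$ gives
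$$\mathbb E\,\kappa\le K^2p/s\le K^2p/(2t).$$

*4. The cost.* We have $w\le\eta tp$. By Property 3 and Jensen's inequality, the expected number of substitutions is at most
$$\sqrt{2w\cdot\frac{K^2p}{2t}}+\frac{2w}{2t}\le(K\sqrt\eta+\eta)\,p\le\delta^2p.\qquad\square$$

We now rewrite the same reference stream with several independent patterns, and complete the results with a common ending.

**Property 6** (Indistinguishable streams). *Suppose that $S\le\delta^4Bp/2$. Let $v^1,\dots,v^{32}$ be independent copies of $v$, and put $\mathcal L^a=\mathcal L(u,v^a)$. There are random streams of binary tensors $\mathcal X^1,\dots,\mathcal X^{32}$, each with at most $m$ ones, that always end in a common state and satisfy*
$$\mathbb E\|\mathcal X^a-\mathcal L^a\|^2\le132\,\delta q\qquad\text{for every }a.$$

*Proof.* Rewrite all the rounds separately for each $v^a$, and deliver the new rounds in the order $1,\dots,g$. By Property 5, each of these sequences ends in the state $z_g$.

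*1. No entry is repeated.* An inner cell delivers one symbol from each of $g$ disjoint pairs. In an outer cell, we claim that $C^g_c,\dots,C_c^{\tau+1},W_c^\tau$ are distinct elements of $T_c^\tau$. This holds for $\tau=g$. It passes from $\tau$ to $\tau-1$ because
$$\{C_c^\tau,W_c'\}=\{Y_c^\tau,W_c^\tau\},\qquad W_c^{\tau-1}\in\{W'_c,Z_c^\tau\},\qquad Y^\tau_c,Z_c^\tau\notin T_c^\tau .$$

*2. Errors inside $\beta$.* An entry of $\beta$ is delivered exactly when $\mathcal L^a$ equals $1$ there, with three possible exceptions.

- It is among the last $2t$ symbols of its cell. This concerns $\delta q$ entries on average.
- It is paired with another real symbol. This concerns at most $\delta q$ entries on average.
- It is paired with a blank and a miss occurs. By Property 5, inequality (5) and $g\le t/\delta$, the expected number of misses is at most $g\big(\delta^2p+\sqrt{2pS/B}\big)\le2\delta q$.

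Hence there are at most $4\delta q$ errors inside $\beta$ on average.

*3. Errors outside $\beta$.* A symbol delivered in an outer cell is a reference symbol $Y^\tau_c$, the initial pool symbol, or a symbol introduced by a substitution. The rewritten stream and the reference stream deliver the same number of symbols. Their sets of outer symbols therefore have a symmetric difference of expected size at most
$$2(w+g\delta^2p)\le4\delta q.$$

Now append the same list to all 32 streams. It consists of the entries of $[n]^{N-1}\times[I]$ outside $\beta$ that none of them has delivered. The streams remain valid and still end in a common state.

An entry of the region outside $\beta$ can be absent from stream $a$ only if another stream delivered it. One of these two streams then disagrees with the reference stream on that entry. The expected number of such entries is at most $32\cdot4\delta q$. Adding the errors inside $\beta$ gives the result. $\square$

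### B.4 Proof of Theorem 2

Suppose that the algorithm is $\rho$-accurate and that $S\le\delta^4Bp/2$. It returns the same output on the 32 streams of Property 6. Since $\mathcal L^a\in\mathbb T_r$, the optimal error for $\mathcal X^a$ is at most $\|\mathcal X^a-\mathcal L^a\|^2$.

**The output is a tensor $\widehat{\mathcal X}$.** The triangle inequality gives $\|\mathcal L^a-\widehat{\mathcal X}\|\le(1+\sqrt\rho)\|\mathcal X^a-\mathcal L^a\|$. Hence
$$\mathbb E\|\mathcal L^a-\widehat{\mathcal X}\|^2\le4\rho\cdot132\,\delta q<q/10.$$
It follows that $\mathbb E\|\mathcal L^1-\mathcal L^2\|^2<4q/10$. But $v^1$ and $v^2$ are independent, so this expectation equals $q/2$, a contradiction.

**The output is a projector $\mathbf\Pi$.** Put $\mathbf\Pi^\perp=\mathbf{Id}-\mathbf\Pi$. The same argument gives
$$\mathbb E\|\mathcal L^a\times_N\mathbf\Pi^\perp\|^2<q/10\qquad\text{for every }a.\tag{8}$$
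Each of the $kt$ fibers of $\mathcal L^a$ in $\beta$ has the form $\mathbf y=(\mathbf 1\pm\mathbf v^a_j)/2$. Since $B\ge2$, these fibers can be matched with distinct fibers equal to $\mathbf 1$ outside $\beta$. From $\pm\mathbf v_j^a=2\mathbf y-\mathbf 1$ we obtain
$$\|\mathbf\Pi^\perp\mathbf v^a_j\|^2\le5\big(\|\mathbf\Pi^\perp\mathbf y\|^2+\|\mathbf\Pi^\perp\mathbf 1\|^2\big).$$
Let $\mathbf M$ be the $32k\times I$ matrix with rows $\mathbf v_j^a$. Summing over the fibers gives
$$\sum_a\|\mathcal L^a\times_N\mathbf\Pi^\perp\|^2\ge\frac t5\,\|\mathbf M\mathbf\Pi^\perp\|^2.\tag{9}$$

For every projector of rank at most $r$, we have $\|\mathbf M\mathbf\Pi\|^2\le\sqrt r\,\|\mathbf M\mathbf M^\top\|$. The entries of $\mathbf M$ are independent uniform signs, so $\mathbb E\|\mathbf M\mathbf M^\top\|^2\le32kI^2+(32k)^2I$. Since $r\le4k$ and $r\le I/8$,
$$\mathbb E\|\mathbf M\mathbf\Pi\|^2\le32kI\sqrt{\frac r{32k}+\frac rI}\le16kI .$$
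As $\|\mathbf M\|^2=32kI$, the right side of (9) has expectation at least $16ktI/5=32q/10$. This contradicts (8).

In both cases $S>\delta^4Bp/2$. By (4), the theorem holds with $c_1=\delta^4\eta\,2^{-N-2}$. $\square$
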